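\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\sk}[1]{[#1]_{\times}}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Limit of Guaranteed Performance of Attitude Filters on SO(3) with Biased Sensors and Window-Bounded Noise, for Errors Below $60^{\circ}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which transient and steady-state bounds below $60^{\circ}$ can be guaranteed for the true error of an attitude estimator on the Special Orthogonal Group $\SO$, over all motions and all initial attitudes. The sensors are a rate gyro and measurements of two or more fixed non-collinear directions. Every sensor has noise and an unknown constant bias of bounded size. The noise is constrained only by known envelopes on its accumulated effect over time windows, and the vector noise may have large short bursts. We give an explicit performance function that no causal estimator can improve on. A sliding-window filter attains it exactly whenever its value is below $60^{\circ}$. The range extends to $90^{\circ}$ minus the gyro drift over one window, and to $90^{\circ}$ for certain sensor geometries. No linearization or small-noise limit is used. In this range, a constant bias costs exactly as much as a time-varying disturbance of the same size. A second filter knows nothing about the gyro bias or gyro noise, and its error angle is at most three times the optimal bound whenever that bound is below $30^{\circ}$.
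\end{abstract}

\begin{IEEEkeywords}
Attitude estimator, nonlinear complementary filter, prescribed performance function, minimax estimation, transient error, steady-state error, sensor bias, SO(3), IMUs.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} orientation of a rigid body is usually inferred from a rate gyro and from body-frame observations of known directions. Two such directions determine the attitude through Wahba's least-squares problem \cite{wahba,markley}. With a low-cost inertial measurement unit (IMU), this solution inherits the bias and noise of the sensors. Filters therefore use the gyro to average the observations over time, and in exchange they are exposed to gyro drift.

There are many ways to carry out this averaging. They include Kalman filters \cite{lefferts}, recursive and sliding-window forms of Wahba's problem \cite{shuster,jiang}, and low-pass filters in a gyro-stabilized frame \cite{vqf}. Nonlinear complementary filters on $\SO$ converge from almost every initial condition \cite{mahony}. Their robustness has been studied through input-to-state stability \cite{berkane}, and recent designs need only scalar measurements \cite{melis}. Set-valued filters propagate uncertainty ellipsoids \cite{sanyal}. Each of these analyses concerns a particular filter, and none identifies the smallest error bound that can be promised in advance.

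Prescribed performance \cite{bechlioulis} is a promise of this kind: the user selects a decreasing function, and the error must remain below it. Hashim, Brown and McIsaac \cite{hashim} designed attitude filters with this property, and the approach was extended to stochastic gyro noise \cite{hashimS} and to pose estimation \cite{hashimP}. The measurement model of \cite{hashim} has bias and noise in every sensor. Its theorems, however, assume exact vector measurements and a noise-free gyro, and then the final width and the decay rate can be chosen freely. This leaves open the question that matters for a real IMU: which performance functions can be guaranteed for the \emph{true} error when all the biases and noises are present?

The closest exact results known to us are either scalar or static. For a scalar signal with second derivative bounded by $L$ and noise bounded by $N$, the best worst-case error of a causal differentiator is $2\sqrt{NL}$, and a finite difference attains it \cite[Prop.~3.1, Thm.~4.1]{seeber}; see also \cite{haimovich,seeber26}. This is the single-axis, small-angle form of a special case of our problem. Our lower bound uses two indistinguishable signals, as is standard there and in optimal recovery \cite{micchelli}. Noise that is small only on average has been considered for differentiators in \cite{levant}. For a single static measurement, sharp perturbation bounds for the least-squares rotation are given in \cite{soderkvist}, and they are closely related to the $\sin2\Theta$ theorem of Davis and Kahan \cite{davis}. The attitude problem has two further difficulties. The drift acts in a curved, noncommutative group whose axes are observed with unequal accuracy. Also, the biases are constant, so an estimator might hope to learn them.

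We answer the question for the measurement model of \cite{hashim}, with arbitrary motion and with the bias and noise bounds of Assumption~\ref{as:noise}. Let $N(\tau)$ bound the integrated vector error and $G(\tau)$ the gyro drift over any window of length $\tau$. Let $\lam$ be the eigenvalue through which the sensor geometry enters \cite{hashim}. We prove that an error angle $\theta<60^{\circ}$ can be guaranteed at time $t$ if and only if
\[
\sqrt{\lam}\int_{0}^{\tau}\sin\left(\theta-G(s)\right)ds\geq N(\tau)
\]
for some $\tau\in(0,t]$ with $G(\tau)\leq\theta$. Necessity holds for all $\theta<90^{\circ}$ and for all causal estimators, whatever their memory. Sufficiency comes from an explicit filter and rests on a sharp inequality on $\SO$. When $N\equiv\sqrt{\lam}\,\sigma$, $G(\tau)=\delta\tau$ and $0<\sigma\delta<1/2$, the smallest steady-state bound on the normalized Euclidean distance is exactly $\sigma\delta/2$.

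Section~\ref{sec:not} fixes the notation. Section~\ref{sec:prob} states the problem and proves the lower bound. Section~\ref{sec:filters} presents the two filters and their guarantees. Section~\ref{sec:ex} gives closed forms and a numerical example, and Section~\ref{sec:conc} concludes.

\section{Math Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\ip{A}{B}=\Tr\{A^{\top}B\}$, $\|A\|_{F}^{2}=\ip{A}{A}$ and $x_{+}=\max\{x,0\}$. The matrix $\sk{a}$ satisfies $\sk{a}q=a\times q$, the map $\mathbf{vex}$ is the inverse of $\sk{\cdot}$, and $\boldsymbol{\mathcal{P}}_{a}(A)=(A-A^{\top})/2$. For symmetric $S\in\mathbb{R}^{3\times3}$, put $\bar{S}=\Tr\{S\}\I-S$.

Let $d(R_{1},R_{2})\in[0,\pi]$ be the rotation angle of $R_{1}^{\top}R_{2}$. This is a bi-invariant metric on $\SO$, in which a curve with $\dot{R}=\sk{a}R$ has speed $\|a\|$. The normalized Euclidean distance is
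\begin{equation}
\|R\|_{I}=\tfrac{1}{4}\Tr\{\I-R\}=\sin^{2}\left(d(R,\I)/2\right).
\end{equation}
A unit quaternion $Q=(q_{0},q)$ represents the rotation
\begin{equation}
\mathcal{R}(Q)=(q_{0}^{2}-\|q\|^{2})\I+2qq^{\top}+2q_{0}\sk{q}.\label{eq:quat}
\end{equation}
We use the following standard identities, where $S=S^{\top}$:
\begin{align}
|Q_{1}^{\top}Q_{2}| & =\cos\left(d(\mathcal{R}(Q_{1}),\mathcal{R}(Q_{2}))/2\right),\label{eq:id1}\\
\ip{\sk{a}}{\sk{q}S} & =a^{\top}\bar{S}q,\label{eq:id2}\\
\sk{a}S+S\sk{a} & =\sk{\bar{S}a},\label{eq:id3}\\
\ip{\mathcal{R}(Q)}{S} & =\Tr\{S\}-2q^{\top}\bar{S}q.\label{eq:id4}
\end{align}
By \eqref{eq:id1}, every two-dimensional subspace of quaternions contains a rotation at distance $\pi$ from any given rotation.

\section{Problem Formulation with Prescribed Performance}\label{sec:prob}

\subsection{Attitude Kinematics and Measurements}

The attitude $R\in\SO$ and the measurements obey
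\begin{align}
\dot{R} & =R\sk{\Omega},\qquad\Omega_{m}=\Omega+b+\omega,\label{eq:kin}\\
{\rm v}_{i}^{\mathcal{B}} & =R^{\top}{\rm v}_{i}^{\mathcal{I}}+{\rm b}_{i}^{\mathcal{B}}+\omega_{i}^{\mathcal{B}},\qquad i=1,\ldots,n.\label{eq:vec}
\end{align}
The ${\rm v}_{i}^{\mathcal{I}}$ are known constant unit vectors, at least two of which are non-collinear. The biases $b$ and ${\rm b}_{i}^{\mathcal{B}}$ are unknown constants. The angular velocity $\Omega$ and the noises $\omega$ and $\omega_{i}^{\mathcal{B}}$ are locally integrable. Nothing else is assumed about $\Omega$ or $R(0)$.

Fix weights $s_{i}>0$ with $\sum_{i}s_{i}=3$. Let $V,Y,B,\Delta\in\mathbb{R}^{3\times n}$ have $i$th columns $\sqrt{s_{i}}\,{\rm v}_{i}^{\mathcal{I}}$, $\sqrt{s_{i}}\,{\rm v}_{i}^{\mathcal{B}}$, $\sqrt{s_{i}}\,{\rm b}_{i}^{\mathcal{B}}$ and $\sqrt{s_{i}}\,\omega_{i}^{\mathcal{B}}$, respectively. Then
\[
Y=R^{\top}V+B+\Delta,\qquad\|V\|_{F}=\sqrt{3}.
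\]
Let $M=VV^{\top}$ have eigenvalues $m_{1}\geq m_{2}\geq m_{3}\geq0$ and orthonormal eigenvectors $e_{1},e_{2},e_{3}$. Non-collinearity gives $m_{2}>0$. The least eigenvalue of $\bar{M}$ is
\[
\lam=m_{2}+m_{3},
\]
and its eigenvector $e_{1}$ is the most weakly observed axis.

Define two dead-reckoning frames by
\begin{equation}
\dot{\Phi}=\Phi\sk{\Omega_{m}},\qquad\dot{\Psi}=\Psi\sk{\Omega_{m}-b},\label{eq:Phi}
\end{equation}
with $\Phi(0)=\Psi(0)=\I$. Only $\Phi$ is available to a filter.

\begin{assum}\label{as:noise}
For all $0\leq r_{1}<r_{2}$, the following bounds hold.
\begin{enumerate}
\item[P 1)] $\|b\|\leq\beta_{g}$ and $\|B\|_{F}\leq\beta_{v}$.
\item[P 2)] $\|\int_{r_{1}}^{r_{2}}\Phi\Delta\,dr\|_{F}\leq N_{0}(r_{2}-r_{1})$.
\item[P 3)] $d\big((\Psi R^{\top})(r_{1}),(\Psi R^{\top})(r_{2})\big)\leq G_{0}(r_{2}-r_{1})$.
\end{enumerate}
Here $\beta_{g},\beta_{v}\geq0$. The function $N_{0}$ is positive, continuous and nondecreasing on $(0,\infty)$, and $N_{0}(\tau)/\tau\to\infty$ as $\tau\to0$. The function $G_{0}$ is continuous, nondecreasing and concave on $[0,\infty)$, with $G_{0}(0)=0$.
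\end{assum}

A choice of motion, biases and noises that satisfies these bounds is an \emph{admissible scenario}. A scenario that is admissible on $[0,t]$ remains so when it is continued with zero noise. Put
\begin{equation}
N(\tau)=\beta_{v}\tau+N_{0}(\tau),\qquad G(\tau)=\beta_{g}\tau+G_{0}(\tau).
\end{equation}
Estimating $R$ is equivalent to estimating $X=\Phi R^{\top}$, which satisfies
\begin{equation}
\dot{X}=\sk{\Phi(b+\omega)}X.\label{eq:Xdot}
\end{equation}
We have $X=(\Phi\Psi^{\top})(\Psi R^{\top})$, where the first factor has speed $\|b\|$ and the second has speed $\|\omega\|$. Also $\Phi Y=XV+\Phi B+\Phi\Delta$. Hence every admissible scenario satisfies
\begin{align}
d(X(r_{1}),X(r_{2})) & \leq G(r_{2}-r_{1}),\label{eq:drift}\\
\Big\|\int_{r_{1}}^{r_{2}}(\Phi Y-XV)\,dr\Big\|_{F} & \leq N(r_{2}-r_{1}).\label{eq:resid}
\end{align}

\begin{rem}
P~3 bounds the dead-reckoning error caused by gyro noise. P~2 bounds the averages of the vector noise in the frame in which a filter can average. It is a joint bound on all vector sensors, and it allows bursts of any amplitude if they are short enough. For Gaussian white noise, the accumulated errors in P~2 and P~3 are almost surely H\"older continuous. Suitable envelopes therefore hold on any finite horizon with any prescribed probability less than one. Our error guarantees use only \eqref{eq:drift} and \eqref{eq:resid}, so they apply on that event. Optimality is claimed only for the deterministic class.
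\end{rem}

The filters reduce the weight of the dominant reference direction until it equals that of the second. Define
\begin{align}
L & =\I-(1-m_{2}/m_{1})e_{1}e_{1}^{\top},\label{eq:L}\\
M_{\circ} & =ML=m_{2}\I-(m_{2}-m_{3})e_{3}e_{3}^{\top}.\nonumber
\end{align}
The least eigenvalue of $\bar{M}_{\circ}$ is still $\lam$, and $LML\preceq M_{\circ}$. The next inequality is the geometric basis of the paper.

\begin{lem}\label{lem:geo}
Let $0<\theta<\pi/2$, let $u$ be a unit vector, and put $a=\bar{M}_{\circ}^{-1}u$. Let $Z\in\SO$ satisfy $\varphi:=d(Z,\exp(\theta\sk{u}))\leq\theta$. Suppose that $\theta\leq\pi/3$, or $\theta+\varphi\leq\pi/2$, or $m_{2}=m_{3}$. Then
\begin{equation}
\ip{\sk{a}}{ZM_{\circ}}\geq\sqrt{\lam\,a^{\top}\bar{M}_{\circ}a}\;\sin(\theta-\varphi).\label{eq:geo}
\end{equation}
\end{lem}
\noindent\textbf{Proof.} See Appendix A.

\subsection{Estimator Structure and Error Criteria}

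An \emph{estimator} is any family of maps that assign a rotation $\hat{R}(t)$ to the data $(\Omega_{m},Y)$ on $[0,t]$. It may know all the bounds in Assumption~\ref{as:noise}. No restriction is placed on its memory, gains or continuity. With $\tilde{R}=R^{\top}\hat{R}$, the best bound that can be guaranteed at time $t$ is
\begin{equation}
\xi^{\star}(t)=\inf_{\text{estimators}}\ \sup_{\text{admissible scenarios}}\|\tilde{R}(t)\|_{I}.\label{eq:minimax}
\end{equation}
The supremum includes all motions and initial attitudes, since a performance function is prescribed before the motion is known.

\subsection{Limit of Prescribed Performance}

Define
\begin{equation}
H(\theta,\tau)=\sqrt{\lam}\int_{0}^{\tau}\sin(\theta-G(s))\,ds-N(\tau).\label{eq:H}
\end{equation}
Call a pair $(\theta,\tau)$ \emph{feasible} if $\tau>0$, $G(\tau)\leq\theta<\pi/2$ and $H(\theta,\tau)\geq0$. Call a feasible pair \emph{regular} if
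\begin{equation}
\theta<\pi/3,\quad\text{or}\quad\theta+G(\tau)<\pi/2,\quad\text{or}\quad m_{2}=m_{3}.\label{eq:reg}
\end{equation}
For $t>0$, set
\begin{align}
\Theta(t) & =\inf\{\theta:(\theta,\tau)\text{ is feasible for some }\tau\leq t\},\label{eq:Theta}\\
\Xi(t) & =\sin^{2}(\Theta(t)/2),\nonumber
\end{align}
with $\Theta(t)=\pi/2$ if there is no such pair. Both functions are nonincreasing.

A feasible pair has $N(\tau)\leq\sqrt{\lam}\,\tau$, which keeps $\tau$ away from zero. By compactness, the infimum is attained when $\Theta(t)<\pi/2$. In that case let $\tau(t)$ be the least window for which $(\Theta(t),\tau(t))$ is feasible, and call the time $t$ \emph{regular} if this pair is regular. When $\Theta(t)=\pi/2$, put $\tau(t)=t$. Every time with $\Xi(t)<1/4$ is regular.

\begin{thm}\label{thm:lower}
Consider \eqref{eq:kin} and \eqref{eq:vec} under Assumption~\ref{as:noise}, and let $t>0$.
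\begin{enumerate}
\item[(i)] $\xi^{\star}(t)\geq\Xi(t)$.
\item[(ii)] If $N(\tau)\geq\sqrt{\lam}\,\tau$ for all $\tau\in(0,t]$, then $\xi^{\star}(t)=1$.
\end{enumerate}
\end{thm}

The proof of (i) builds two scenarios with opposite biases and identical measurements. The body first tumbles so that all the biases average out. It then turns only about the weakest axis, while the two attitudes drift apart as fast as the gyro bounds allow.

\textbf{Proof.} Put $u=e_{1}$ and $U=\sk{u}V/\sqrt{\lam}$. By \eqref{eq:id2}, $\|U\|_{F}=1$. The columns of $U$ are orthogonal to $u$.

\emph{Step 1: the noise profile.} Fix $0<\theta<\Theta(t)$ and define the continuous nonincreasing functions
\[
g(s)=\sqrt{\lam}\sin\big((\theta-G(s))_{+}\big),\qquad g_{0}=(g-\beta_{v})_{+}.
\]
We claim that
\begin{equation}
\int_{0}^{\tau}g_{0}(s)\,ds<N_{0}(\tau),\qquad0<\tau\leq t.\label{eq:slack}
\end{equation}
This is clear if $g_{0}$ vanishes. Otherwise let $\tau'=\sup\{s\leq\tau:g_{0}(s)>0\}>0$. Then $G(\tau')\leq\theta$. The pair $(\theta,\tau')$ is not feasible, so $H(\theta,\tau')<0$. Therefore
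\[
\int_{0}^{\tau}g_{0}=\int_{0}^{\tau'}g-\beta_{v}\tau'<N_{0}(\tau')\leq N_{0}(\tau).
\]
For $r\in[0,t]$, put
\[
\phi(r)=(\theta-G(t-r))_{+},\quad\chi(r)=\min\{1,g(t-r)/\beta_{v}\},
\]
with $\chi=0$ if $\beta_{v}=0$. Then $g(t-r)-\beta_{v}\chi(r)=g_{0}(t-r)$. Let $t_{0}=\inf\{r\in[0,t]:\phi(r)>0\}$. Both $\phi$ and $\chi$ vanish on $[0,t_{0})$, and $\dot{\phi}(r)=\beta_{g}+G_{0}'(t-r)$ almost everywhere on $[t_{0},t]$.

\emph{Step 2: the gyro signal.} For each integer $j\geq1$ we specify a Lipschitz path $\Phi$, which determines $\Omega_{m}$ through \eqref{eq:Phi}. Fix a unit vector $w\perp u$. If $t_{0}>0$, take
\[
\Phi(r)=\exp(\nu r\sk{w})\exp(2\nu r\sk{u}),\qquad\nu=2\pi j/t_{0},
\]
on $[0,t_{0}]$. Then $\Phi(t_{0})=\I$. The two factors share no nonzero frequency, so the mean of $\Phi$ over a period is $ww^{\top}uu^{\top}=0$. Thus $\int_{0}^{r}\Phi\to0$ uniformly on $[0,t_{0}]$ as $j\to\infty$.

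On $[t_{0},t]$, take $\Phi=\exp(\psi\sk{u})$. Here $\psi$ is Lipschitz, vanishes at $t_{0}$, and is within $1/j$ in $L^{1}$ of $\operatorname{sign}(\sin jr)\arccos\chi(r)$. We have $\Phi U=\cos\psi\,U+\sin\psi\,\sk{u}U$. The function $\cos\psi$ tends to $\chi$ in $L^{1}$. The primitives of $\sin\psi$ tend uniformly to zero, because the square wave has zero mean and $\chi$ is continuous. Consequently, uniformly on $[0,t]$,
\begin{equation}
\int_{0}^{r}\Phi U\to\Big(\int_{0}^{r}\chi\Big)U.\label{eq:weak}
\end{equation}

\emph{Step 3: two scenarios.} Let
\[
b^{\pm}=\pm\beta_{g}u,\qquad B^{\pm}=\mp\beta_{v}U.
\]
Let $\omega^{\pm}(r)=\pm G_{0}'(t-r)u$ on $[t_{0},t]$, and $\omega^{\pm}=0$ before $t_{0}$. Define $R^{\pm}$ by $\Omega^{\pm}=\Omega_{m}-b^{\pm}-\omega^{\pm}$ and $R^{\pm}(0)=\exp(\mp\phi(0)\sk{u})$. P~1 holds. So does P~3, since concavity gives
\[
\int_{r_{1}}^{r_{2}}\|\omega^{\pm}\|\leq G_{0}(t-r_{1})-G_{0}(t-r_{2})\leq G_{0}(r_{2}-r_{1}).
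\]
If $t_{0}>0$, put $p^{\pm}(r)=\int_{0}^{r}\Phi b^{\pm}$. Integrating \eqref{eq:Xdot} by parts gives, for $r\leq t_{0}$,
\[
X^{\pm}(r)-\I=\sk{p^{\pm}(r)}X^{\pm}(r)-\int_{0}^{r}\sk{p^{\pm}}\dot{X}^{\pm}.
\]
This tends uniformly to zero, because $p^{\pm}$ does and $X^{\pm}$ has speed $\beta_{g}$. On $[t_{0},t]$ we have $\Phi u=u$, so $\dot{X}^{\pm}=\pm\dot{\phi}\sk{u}X^{\pm}$. Hence, whether or not $t_{0}>0$,
\begin{equation}
X^{\pm}\to\exp(\pm\phi\sk{u})\quad\text{uniformly on }[0,t].\label{eq:Xlim}
\end{equation}

\emph{Step 4: common vector measurements.} In both scenarios let $Y=\frac{1}{2}(R^{+}+R^{-})^{\top}V$. This defines the vector noises:
\[
\Phi\Delta^{\pm}=\mp\left(\tfrac{1}{2}(X^{+}-X^{-})V-\beta_{v}\Phi U\right).
\]
Their norms are at most $\sqrt{3}+\beta_{v}$. Since $N_{0}(\tau)/\tau\to\infty$, there is $\tau_{0}\in(0,t)$, independent of $j$, such that P~2 holds on all intervals shorter than $\tau_{0}$.

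By \eqref{eq:Xlim}, $\frac{1}{2}(X^{+}-X^{-})V\to\sin\phi\,\sk{u}V=g(t-r)U$. Together with \eqref{eq:weak}, this gives, uniformly in $r_{1}$ and $r_{2}$,
\[
\Big\|\int_{r_{1}}^{r_{2}}\Phi\Delta^{\pm}\Big\|_{F}\to\int_{r_{1}}^{r_{2}}g_{0}(t-r)\,dr\leq\int_{0}^{r_{2}-r_{1}}g_{0}.
\]
The gap in \eqref{eq:slack} has a positive minimum on $[\tau_{0},t]$. Thus P~2 holds on all intervals when $j$ is large.

The two scenarios are then admissible and produce the same data. By \eqref{eq:Xlim}, $d(R^{+}(t),R^{-}(t))\to2\theta$. Every estimator therefore has an error angle of at least $\theta-o(1)$ in one of them. Letting $j\to\infty$ and then $\theta\uparrow\Theta(t)$ proves (i).

For (ii), keep the body at rest with $R^{\top}=\exp(\phi\sk{u})$, where $\phi$ is any constant. Let $\Omega_{m}=0$ and $Y=uu^{\top}V$. The residual
\[
Y-R^{\top}V=-\exp(\phi\sk{u})(\I-uu^{\top})V
\]
has norm $\sqrt{\lam}$. Split it into a bias of norm $\min\{\beta_{v},\sqrt{\lam}\}$ and a constant noise of norm $(\sqrt{\lam}-\beta_{v})_{+}$. By hypothesis, this is admissible on $[0,t]$. The data do not depend on $\phi$, and some $\phi$ puts $R$ at distance $\pi$ from the estimate. \hfill$\blacksquare$

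\section{Nonlinear Filters on $\SO$ with Optimal and Near-Optimal Prescribed Performance}\label{sec:filters}

Both filters average the raw vector measurements in the gyro frame and only afterwards return to $\SO$. This architecture is familiar from \cite{shuster,jiang,vqf}. Our contribution is the choice of weights and window, and the proof of exact optimality. For $0<\tau\leq t$, define
\begin{align}
A_{\tau}(t) & =\int_{t-\tau}^{t}\Phi(r)Y(r)V^{\top}L\,dr,\label{eq:A}\\
\mathcal{W}_{\tau}(t) & =\operatorname*{arg\,max}_{Z\in\SO}\ip{Z}{A_{\tau}(t)}.\label{eq:W}
\end{align}
One singular value decomposition gives a maximizer \cite{markley}.

\begin{lem}\label{lem:window}
Suppose that \eqref{eq:drift} and \eqref{eq:resid} hold, and let $(\theta,\tau)$ be a regular pair with $\tau\leq t$. Then $\mathcal{W}_{\tau}(t)$ consists of one rotation, and its distance from $X(t)$ is at most $\theta$.
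\end{lem}

\textbf{Proof.} Choose $\theta'>\theta$ so close to $\theta$ that $(\theta',\tau)$ is regular. Since $H$ is strictly increasing in its first argument on $[G(\tau),\pi/2]$, we have $H(\theta',\tau)>0$. By \eqref{eq:resid},
\[
A_{\tau}(t)=\int_{0}^{\tau}X(t-s)M_{\circ}\,ds+EV^{\top}L,\quad\|E\|_{F}\leq N(\tau).
\]
For $\mu\in[0,1]$, define on $\SO$ the function
\[
F_{\mu}(Z)=\ip{Z}{(1-\mu)X(t)M_{\circ}+\mu A_{\tau}(t)}.
\]

We first show that $F_{\mu}$ has no critical point $Z$ with $d(Z,X(t))=\theta'$. For such a $Z$, write $Z^{\top}X(t)=\exp(\theta'\sk{u})$ with $\|u\|=1$. Put $a=\bar{M}_{\circ}^{-1}u$ and $\rho=(a^{\top}\bar{M}_{\circ}a)^{1/2}>0$. By \eqref{eq:drift}, the rotation $Z^{\top}X(t-s)$ is within $G(s)$ of $\exp(\theta'\sk{u})$. Lemma~\ref{lem:geo} gives, for $0\leq s\leq\tau$,
\begin{equation}
\ip{Z\sk{a}}{X(t-s)M_{\circ}}\geq\rho\sqrt{\lam}\sin(\theta'-G(s)).\label{eq:signal}
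\end{equation}
From $LML\preceq M_{\circ}$ and \eqref{eq:id2}, we get $\|\sk{a}LV\|_{F}\leq\rho$. Hence
\[
|\ip{Z\sk{a}}{EV^{\top}L}|=|\ip{Z\sk{a}LV}{E}|\leq\rho N(\tau).
\]
Use \eqref{eq:signal} at $s=0$, and also integrate it over $[0,\tau]$. The derivative of $F_{\mu}$ at $Z$ in the tangent direction $Z\sk{a}$ is then at least
\[
(1-\mu)\rho\sqrt{\lam}\sin\theta'+\mu\rho H(\theta',\tau)>0.
\]

By \eqref{eq:quat}, $F_{\mu}(\mathcal{R}(Q))$ is a quadratic form in $Q$. The maximizers of $F_{\mu}$ thus form the projective space of the top eigenspace, which is connected. This set misses the sphere of radius $\theta'$ about $X(t)$, so it lies entirely inside or entirely outside that sphere. Limits of maximizers are maximizers, so each alternative holds on a closed set of values of $\mu$. By \eqref{eq:id4}, the only maximizer of $F_{0}$ is $X(t)$. Since $[0,1]$ is connected, all maximizers of $F_{1}$ lie inside the sphere.

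If the top eigenspace had dimension two or more, some maximizer would be at distance $\pi$ from $X(t)$. The maximizer is therefore unique. Let $\theta'\downarrow\theta$ to finish the proof. \hfill$\blacksquare$

\subsection{Attitude Filter with Optimal Prescribed Performance}

With the window $\tau(t)$ defined after \eqref{eq:Theta}, consider the filter
\begin{equation}
\hat{X}(t)\in\mathcal{W}_{\tau(t)}(t),\qquad\hat{R}(t)=\hat{X}(t)^{\top}\Phi(t).\label{eq:filter}
\end{equation}

\begin{thm}\label{thm:main}
Consider \eqref{eq:kin} and \eqref{eq:vec} under Assumption~\ref{as:noise}, coupled with the filter \eqref{eq:filter}. At every regular time $t$, and in particular whenever $\Xi(t)<1/4$, every admissible scenario satisfies
\begin{equation}
\|\tilde{R}(t)\|_{I}\leq\Xi(t)=\xi^{\star}(t).
\end{equation}
\end{thm}

One filter is thus exactly minimax at all regular times at once, in the transient and in the steady state. It needs no initial estimate, and no initial attitude is excluded.

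\textbf{Proof.} Since $R=X^{\top}\Phi$, we have $d(R,\hat{R})=d(X,\hat{X})$. Lemma~\ref{lem:window}, applied to $(\Theta(t),\tau(t))$, bounds this distance by $\Theta(t)$. This proves the error bound and shows that $\xi^{\star}(t)\leq\Xi(t)$. Theorem~\ref{thm:lower} gives the reverse inequality. \hfill$\blacksquare$

\begin{cor}\label{cor:iff}
Under Assumption~\ref{as:noise}, let $\xi$ be any function on a set $\mathcal{T}\subseteq(0,\infty)$. Suppose that each $t\in\mathcal{T}$ is regular or has $\xi(t)<1/4$. When $m_{2}=m_{3}$, replace $1/4$ by $1/2$. Then some estimator guarantees $\|\tilde{R}(t)\|_{I}\leq\xi(t)$ for all $t\in\mathcal{T}$ and all admissible scenarios if and only if $\xi\geq\Xi$ on $\mathcal{T}$.
\end{cor}

\textbf{Proof.} Necessity is Theorem~\ref{thm:lower}. If $\xi\geq\Xi$ on $\mathcal{T}$, then every $t\in\mathcal{T}$ is regular by \eqref{eq:reg}, and Theorem~\ref{thm:main} applies. \hfill$\blacksquare$

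\begin{rem}
The function $\Xi$ depends on the biases only through the sums $N$ and $G$. Moving $\beta_{v}\tau$ into $N_{0}$ and $\beta_{g}\tau$ into $G_{0}$ allows arbitrary time-varying disturbances of the same sizes, and it leaves $\Xi$ unchanged. At regular times, bias estimation therefore cannot improve a bound that must hold for every motion. It may still reduce the error on particular motions.
\end{rem}

\begin{rem}\textbf{(Complementary form)}
Consider an interval of regular times on which $\tau(t)$ is piecewise affine and continuous. Put $A=A_{\tau(t)}(t)$ and $S=\hat{X}^{\top}A$. The matrix $S$ is symmetric because $\hat{X}$ is a critical point, and $\bar{S}\succ0$ by uniqueness and \eqref{eq:id4}. Thus $\hat{X}$ depends smoothly on $A$. Differentiating $\boldsymbol{\mathcal{P}}_{a}(S)=0$ and using \eqref{eq:id3} gives, almost everywhere,
\begin{align*}
\dot{\hat{R}} & =\hat{R}\sk{\Omega_{m}-W},\\
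W & =2\hat{R}^{\top}\bar{S}^{-1}\mathbf{vex}\big(\boldsymbol{\mathcal{P}}_{a}(\hat{X}^{\top}\dot{A})\big).
\end{align*}
This is a complementary filter with the dynamic matrix gain $\bar{S}^{-1}$, which depends on averaged data. The gains of \cite{hashim} depend on the instantaneous measured error. They become undefined if a short admissible burst pushes that error past the boundary of the error transformation.
\end{rem}

The design can be carried out in the following steps.
\begin{enumerate}
\item[\textbf{A.1}] Compute $\lam$ and $L$ from the reference vectors.
\item[\textbf{A.2}] Compute $\Theta(t)$ and $\tau(t)$ offline from \eqref{eq:Theta}, and test the desired performance function with Corollary~\ref{cor:iff}.
\item[\textbf{A.3}] Integrate $\Phi$ in \eqref{eq:Phi} and update the moving integral \eqref{eq:A}.
\item[\textbf{A.4}] Solve \eqref{eq:W}, output \eqref{eq:filter}, and return to \textbf{A.3}.
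\end{enumerate}

\subsection{Self-tuning Attitude Filter}

The filters of \cite{hashim} need no bound on the gyro bias. The next filter shares this feature. It knows $N$ but neither $\beta_{g}$ nor $G_{0}$, and it selects its window from the data by a variant of Lepski's method \cite{lepski}.

On the compact set $\mathcal{L}_{t}=\{\tau\in(0,t]:N(\tau)\leq\sqrt{\lam}\,\tau/2\}$, define
\[
\eta(\tau)=\arcsin\big(N(\tau)/(\sqrt{\lam}\,\tau)\big)\leq\pi/6.
\]
Call a triple $(\theta,\tau,Z)\in[0,\pi/6]\times\mathcal{L}_{t}\times\SO$ \emph{accepted} if
\begin{align}
 & \eta(\tau)\leq\theta,\qquad d(Z,\mathcal{W}_{\tau}(t))\leq\theta,\label{eq:acc1}\\
 & d(Z,\mathcal{W}_{\tau'}(t))\leq\theta+\eta(\tau')\quad\forall\tau'\in\mathcal{L}_{t},\ \tau'<\tau.\label{eq:acc2}
\end{align}
Limits of maximizers are maximizers, so the accepted triples form a compact set. The filter selects an accepted triple with the least $\theta$ and outputs
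\begin{equation}
\hat{R}(t)=Z^{\top}\Phi(t).\label{eq:filter2}
\end{equation}
If no triple is accepted, it outputs $\Phi(t)$.

\begin{thm}\label{thm:adapt}
Consider \eqref{eq:kin} and \eqref{eq:vec} coupled with the filter \eqref{eq:filter2}. Let $\beta_{g}$ and $G_{0}$ be any bounds for which the scenario satisfies Assumption~\ref{as:noise}, and let $\Theta$ be the corresponding function \eqref{eq:Theta}. Whenever $\Theta(t)<\pi/6$,
\[
d(R(t),\hat{R}(t))\leq3\,\Theta(t).
\]
\end{thm}

By Theorem~\ref{thm:main}, the angle $\Theta(t)$ is the best guarantee available to an estimator that is told the gyro bounds. We do not claim that the factor three is the least possible.

\textbf{Proof.} Write $\Theta=\Theta(t)$, $\tau_{*}=\tau(t)$ and $X=X(t)$, and omit the argument of $\mathcal{W}_{\tau}$. Feasibility gives $N(\tau_{*})\leq\sqrt{\lam}\,\tau_{*}\sin\Theta$, so $\tau_{*}\in\mathcal{L}_{t}$ and $\eta(\tau_{*})\leq\Theta$. By Lemma~\ref{lem:window}, $\mathcal{W}_{\tau_{*}}$ is a single point within $\Theta$ of $X$.

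Let $\tau'\in\mathcal{L}_{t}$ with $\tau'<\tau_{*}$. Since $G\leq\Theta$ on $[0,\tau']$,
\[
H(\Theta+\eta(\tau'),\tau')\geq\sqrt{\lam}\,\tau'\sin\eta(\tau')-N(\tau')=0.
\]
Also $\Theta+\eta(\tau')<\pi/3$. By Lemma~\ref{lem:window}, $\mathcal{W}_{\tau'}$ is a single point within $\Theta+\eta(\tau')$ of $X$. Thus $(\Theta,\tau_{*},X)$ is accepted, and the selected triple $(\theta,\tau,Z)$ has $\theta\leq\Theta$.

If $\tau\leq\tau_{*}$, the point $\mathcal{W}_{\tau}$ is within $\Theta$ of $Z$ and within $\Theta+\eta(\tau)\leq2\Theta$ of $X$. If $\tau>\tau_{*}$, the point $\mathcal{W}_{\tau_{*}}$ is within $\Theta$ of $X$ and, by \eqref{eq:acc2}, within $2\Theta$ of $Z$. In both cases $d(Z,X)\leq3\Theta$. \hfill$\blacksquare$

\section{Closed Forms and Numerical Example}\label{sec:ex}

\subsection{Affine Envelopes}

Consider
\begin{equation}
N(\tau)=\sqrt{\lam}\,(\sigma+\tau\sin\alpha),\qquad G(\tau)=\delta\tau,\label{eq:affine}
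\end{equation}
with $\sigma,\delta>0$ and $0\leq\alpha<\pi/3$. The parameter $\sigma$ measures the part of the vector error that averages out. The angle $\alpha$ measures the part that does not, including the vector biases. The rate $\delta$ bounds the total gyro drift.

\begin{prop}\label{prop:affine}
Let Assumption~\ref{as:noise} hold with \eqref{eq:affine}. Suppose that
\begin{equation}
\cos\alpha-\cos\theta_{\infty}-(\theta_{\infty}-\alpha)\sin\alpha=\sigma\delta\label{eq:ss}
\end{equation}
has a root $\theta_{\infty}\in(\alpha,\pi/3)$, and put $\tau_{\infty}=(\theta_{\infty}-\alpha)/\delta$. Then $\tau(t)=\min\{t,\tau_{\infty}\}$. For $t<\tau_{\infty}$,
\begin{equation}
\Theta(t)=\frac{\delta t}{2}+\arcsin\frac{\delta(\sigma+t\sin\alpha)}{2\sin(\delta t/2)}\label{eq:tr}
\end{equation}
if this expression is defined and below $\pi/2$, and $\Theta(t)=\pi/2$ otherwise. For $t\geq\tau_{\infty}$, we have $\xi^{\star}(t)=\sin^{2}(\theta_{\infty}/2)$. In particular, if $\alpha=0$ and $\sigma\delta<1/2$, then
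\begin{equation}
\xi^{\star}(t)=\sigma\delta/2,\qquad t\geq\tau_{\infty}.\label{eq:product}
\end{equation}
\end{prop}

\textbf{Proof.} For $0<\tau\leq\theta/\delta$ and $\theta<\pi/2$,
\[
H(\theta,\tau)/\sqrt{\lam}=\int_{0}^{\tau}\big(\sin(\theta-\delta s)-\sin\alpha\big)ds-\sigma.
\]
This is negative if $\theta\leq\alpha$. Otherwise it increases strictly up to $\tau=(\theta-\alpha)/\delta$ and decreases afterwards. Its peak value is $\delta^{-1}\int_{\alpha}^{\theta}(\sin x-\sin\alpha)dx-\sigma$, which increases with $\theta$ and vanishes at $\theta_{\infty}$. Thus every feasible pair has $\theta\geq\theta_{\infty}$, and $\theta_{\infty}$ is feasible only with $\tau_{\infty}$.

For $t<\tau_{\infty}$ and $\theta\geq\theta_{\infty}$, the unique best window is $t$, and solving $H(\theta,t)=0$ gives \eqref{eq:tr}. The values of $\xi^{\star}$ follow from Theorem~\ref{thm:main}. \hfill$\blacksquare$

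The optimal performance function is therefore not exponential. For small angles, $\Theta(t)\approx\alpha+\sigma/t+\delta t/2$ during the transient, and the floor is reached in finite time.

\begin{rem}\textbf{(Finite memory)}
An exact moving integral requires a delay line. Under \eqref{eq:affine}, one may instead run $m\geq2$ matrix integrators, each reset with period $\tau_{\infty}$, at evenly staggered times. For $t\geq\tau_{\infty}$, the oldest one holds a window of length between $(1-1/m)\tau_{\infty}$ and $\tau_{\infty}$. Lemma~\ref{lem:window} then guarantees the angle $\Theta((1-1/m)\tau_{\infty})$, provided that it is below $\pi/3$. This angle is $\theta_{\infty}+O(m^{-2})$, since $\partial H/\partial\tau$ vanishes at $(\theta_{\infty},\tau_{\infty})$.
\end{rem}

\subsection{Bounded Angular Velocity}

The proof of Theorem~\ref{thm:lower} uses fast motions. The floor \eqref{eq:product} nevertheless persists under a rate limit, up to a correction that does not depend on time. This is so even if the only gyro error is a constant bias.

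\begin{prop}\label{prop:rate}
Let $\beta_{v}=0$, $N_{0}\equiv\sqrt{\lam}\,\sigma$, $\beta_{g}=\delta$ and $G_{0}\equiv0$, with $0<\sigma\delta<1/2$. Restrict the motions to $\|\Omega\|\leq\Omega_{\max}$, where $\Omega_{\max}>\delta$, and put $\nu=(\Omega_{\max}^{2}-\delta^{2})^{1/2}$. For every estimator and every $t\geq\tau_{\infty}$, some admissible scenario has
\begin{equation}
\|\tilde{R}(t)\|_{I}\geq\frac{\sigma\delta}{2}-\sqrt{\frac{3}{\lam}}\left(\frac{\theta_{\infty}\delta}{2\nu}+\frac{\delta^{2}}{\nu^{2}}\right).\label{eq:rate}
\end{equation}
\end{prop}
\noindent\textbf{Proof.} See Appendix B.

\subsection{Optimal vs Exponential Performance Functions}

Take \eqref{eq:affine} with the illustrative values $\sigma=0.01$~sec, $\alpha=0$ and $\delta=0.2$~rad/sec. Table~\ref{tab:ex} lists the exact limit. Its entries are evaluations of the formulas above, not simulation results. Theorem~\ref{thm:lower}(ii) covers $t\leq0.01$. Every $t\geq0.01001$ is regular, by the second condition in \eqref{eq:reg} up to $t=0.02$ and by the first afterwards. Thus $\xi^{\star}$ is determined at all times outside an interval of ten microseconds.

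\begin{table}[h]
\caption{Smallest error bound that any estimator can guarantee.}\label{tab:ex}
\centering
\begin{tabular}{c|c|c}
\hline
Time (sec) & Angle (deg) & $\xi^{\star}(t)$\\
\hline\hline
$\leq0.01$ & $180$ & $1$\\
$0.01001$ & $87.5$ & $0.478$\\
$0.02$ & $30.1$ & $6.75\times10^{-2}$\\
$0.05$ & $11.8$ & $1.06\times10^{-2}$\\
$0.1$ & $6.31$ & $3.03\times10^{-3}$\\
$\geq0.317$ & $3.62$ & $10^{-3}$\\
\hline
\end{tabular}
\end{table}

Now consider $\xi(t)=(\xi_{0}-\xi_{\infty})\exp(-\ell t)+\xi_{\infty}$, with the values $\xi_{0}=1.2$ and $\xi_{\infty}=0.05$ used in \cite{hashim}. For $\ell\leq19$, we have $\xi\geq1$ up to $t=0.01001$, then $\xi>0.49$ up to $t=0.05$, and $\xi>0.05$ afterwards. The filter \eqref{eq:filter} therefore keeps the true error below $\xi$ at all times. For $\ell\geq19.2$, we have $\xi(0.01)<1$, so no estimator can do so. No estimator can guarantee any $\xi_{\infty}<10^{-3}$, whatever $\xi_{0}$ and $\ell>0$ are.

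\section{Conclusion}\label{sec:conc}

We have determined the smallest performance function that an attitude estimator can guarantee over all motions, with bounded constant biases and window-bounded noise in every sensor. The result is exact whenever the bound is below $60^{\circ}$, and also in the further cases \eqref{eq:reg}. A moving average in the gyro frame, followed by a reweighted least-squares projection onto $\SO$, attains it. Without knowledge of the gyro errors, at most a factor of three in angle is lost when the optimal bound is below $30^{\circ}$. The exact value remains open at non-regular times not covered by Theorem~\ref{thm:lower}(ii), under a fixed rate limit, and under separate envelopes for the individual vector sensors.

\section*{Appendix A}
\begin{center}\textbf{\large Proof of Lemma \ref{lem:geo}}\end{center}

\emph{Reduction to a quadratic form.} Put $e=e_{3}$ and $\kappa=(m_{2}-m_{3})/\lam\in[0,1]$. Then
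\begin{align*}
M_{\circ} & =\lam\left(\tfrac{1+\kappa}{2}\I-\kappa ee^{\top}\right),\qquad\bar{M}_{\circ}=\lam(\I+\kappa ee^{\top}),\\
a & =\lam^{-1}\left(u-\tfrac{\kappa}{1+\kappa}(e^{\top}u)e\right).
\end{align*}
Write $e=\cos\beta\,u+\sin\beta\,w$ with a unit vector $w\perp u$. The coefficient in \eqref{eq:geo} satisfies
\begin{equation}
\sqrt{\lam\,a^{\top}\bar{M}_{\circ}a}=\sqrt{1-\tfrac{\kappa}{1+\kappa}\cos^{2}\beta}\leq1-\tfrac{\kappa}{4}\cos^{2}\beta.\label{eq:coef}
\end{equation}
Let $Z=\mathcal{R}(q_{0},q)$, with $q=zu+xw+y(u\times w)$. By \eqref{eq:quat} and \eqref{eq:id2},
\begin{align}
\ip{\sk{a}}{ZM_{\circ}} & =2q_{0}a^{\top}\bar{M}_{\circ}q+2(M_{\circ}q)^{\top}(q\times a)\nonumber\\
 & =2q_{0}z+2\kappa(e^{\top}q)\,e^{\top}(u\times q)\nonumber\\
 & =2q_{0}z-2\kappa y\sin\beta\,(z\cos\beta+x\sin\beta).\label{eq:f}
\end{align}
Put $\Sigma=\sin(\theta-\varphi)\geq0$ and $D=2q_{0}z-\Sigma$. By \eqref{eq:coef} and \eqref{eq:f}, the left side of \eqref{eq:geo} minus its right side is at least
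\[
(1-\kappa)D+\kappa\begin{bmatrix}\cos\beta\\ \sin\beta\end{bmatrix}^{\top}\Gamma\begin{bmatrix}\cos\beta\\ \sin\beta\end{bmatrix},
\]
where
\[
\Gamma=\begin{bmatrix}D+\Sigma/4 & -yz\\ -yz & D-2xy\end{bmatrix}.
\]
We show that $D\geq0$ always, and that $\Gamma\succeq0$ under either of the first two hypotheses.

\emph{Coordinates about $\exp(\theta\sk{u})$.} Put
\[
h=\theta/2,\quad T=\tan h,\quad C=\cos(\varphi/2),\quad p=\tan(\varphi/2).
\]
By \eqref{eq:id1}, the sign of the quaternion can be chosen so that $q_{0}\cos h+z\sin h=C$. Define $k$ by $z\cos h-q_{0}\sin h=Ck$. Then
\begin{align*}
q_{0} & =C\cos h\,(1-Tk),\qquad z=C\cos h\,(T+k),\\
\varrho^{2} & :=x^{2}+y^{2}=C^{2}(p^{2}-k^{2}).
\end{align*}
Thus $|k|\leq p\leq T<1$, so $q_{0}>0$ and $z\geq0$. Moreover,
\begin{align*}
2q_{0}z & =C^{2}\left((1-k^{2})\sin\theta+2k\cos\theta\right),\\
\Sigma & =C^{2}\left((1-p^{2})\sin\theta-2p\cos\theta\right).
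\end{align*}
Subtraction gives
\begin{equation}
D=C^{2}(p+k)\left(2\cos\theta+(p-k)\sin\theta\right)\geq0.\label{eq:D}
\end{equation}
This proves the lemma when $m_{2}=m_{3}$, since then $\kappa=0$.

\emph{Positivity of $\Gamma$.} We claim that, if $\theta\leq\pi/3$ or $\theta+\varphi\leq\pi/2$, then
\begin{equation}
(p-k)\left(1-\sin\theta+2z/q_{0}\right)\leq2\cos\theta.\label{eq:star}
\end{equation}
Assume this for the moment. Multiplying by $C^{2}(p+k)$ and using \eqref{eq:D} gives
\[
D-2xy\geq D-\varrho^{2}\geq2\varrho^{2}z/q_{0}.
\]
Since $D\geq0$, we also have
\[
D+\Sigma/4\geq(D+\Sigma)/4=q_{0}z/2.
\]
The diagonal entries of $\Gamma$ are therefore nonnegative, and their product is at least $\varrho^{2}z^{2}\geq y^{2}z^{2}$. Hence $\Gamma\succeq0$. It remains to prove \eqref{eq:star}, in which $z/q_{0}=(T+k)/(1-Tk)$.

\emph{Case 1: $\theta\leq\pi/3$.} Here $T^{2}\leq1/3$ and $p-k\leq T-k\leq2T$. Since $1-\sin\theta=(1-T)^{2}/(1+T^{2})$,
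\[
(p-k)(1-\sin\theta)\leq2T(1-T)^{2}\leq8/27<0.3.
\]
Completing the square in $k$ gives
\[
0.35(1-Tk)-(T^{2}-k^{2})\geq0.35-1.030625\,T^{2}>0.
\]
Consequently
\[
2(p-k)\frac{z}{q_{0}}\leq\frac{2(T^{2}-k^{2})}{1-Tk}<0.7.
\]
The sum of the two bounds is $1\leq2\cos\theta$, which proves \eqref{eq:star}.

\emph{Case 2: $\theta>\pi/3$ and $\theta+\varphi\leq\pi/2$.} Here
\[
p\leq p_{0}:=\tan(\pi/4-h)=\frac{\cos\theta}{1+\sin\theta},
\]
and $z/q_{0}=\tan(h+\arctan k)\leq1$. If $k\leq0$, then $z/q_{0}\leq T\leq\sin\theta$. The left side of \eqref{eq:star} is then at most $2p_{0}(1+\sin\theta)=2\cos\theta$. If $k>0$, it is at most $p_{0}(3-\sin\theta)\leq2p_{0}(1+\sin\theta)$, because $\sin\theta\geq1/3$. This proves \eqref{eq:star} and the lemma. \hfill$\blacksquare$

\section*{Appendix B}
\begin{center}\textbf{\large Proof of Proposition \ref{prop:rate}}\end{center}

We may assume that the right side of \eqref{eq:rate} is positive. Write it as $\sin^{2}(\theta/2)$ with $0<\theta<\theta_{\infty}$, and put $t_{0}=t-\theta/\delta>0$. Let $u=e_{1}$, let $w\perp u$ be a unit vector, and define
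\begin{align*}
\gamma & =\arctan(\delta/\nu)\leq\delta/\nu,\qquad J_{\pm}=\exp(\pm\gamma\sk{u\times w}),\\
P(r) & =\exp(\Omega_{\max}(r-t_{0})\sk{w}).
\end{align*}
Then $\Omega_{\max}J_{\pm}w=\nu w\mp\delta u$. Take $b^{\pm}=\pm\delta u$, $\omega^{\pm}=0$, $B^{\pm}=0$ and
\[
R^{\pm}(r)^{\top}=\begin{cases}
J_{\pm}P(r)^{\top}, & r\leq t_{0},\\
\exp(\pm\delta(r-t_{0})\sk{u})J_{\pm}, & r\geq t_{0}.
\end{cases}
\]
Before $t_{0}$, $\Omega^{\pm}=\nu w\mp\delta u$ and $\Omega_{m}=\nu w$. After $t_{0}$, $\Omega^{\pm}=\mp\delta u$ and $\Omega_{m}=0$. Both motions obey the rate limit. Let $Y=\frac{1}{2}(R^{+}+R^{-})^{\top}V$ in both scenarios, so that $\Delta^{\pm}=\mp\frac{1}{2}(R^{+}-R^{-})^{\top}V$.

Before $t_{0}$, the identity $\sk{u\times w}=wu^{\top}-uw^{\top}$ gives
\[
\Phi\Delta^{\pm}=\mp\sin\gamma\left(w(Pu)^{\top}-(\Phi u)w^{\top}\right)V.
\]
The unit vectors $Pu$ and $\Phi u$ rotate uniformly in the plane $w^{\perp}$, at rates of at least $\nu$. Their integrals over any interval lie in $w^{\perp}$ and have norm at most $2/\nu$. The integral of the matrix in parentheses therefore has operator norm at most $2/\nu$. This phase contributes at most $2\sqrt{3}\,\delta/\nu^{2}$ to the integral in P~2.

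After $t_{0}$, we use the fact that $J_{\pm}-\I$ has operator norm at most $\gamma$. This gives
\[
\|\Delta^{\pm}(r)\|_{F}\leq\sqrt{\lam}\sin(\delta(r-t_{0}))+\sqrt{3}\,\gamma.
\]
On every subinterval of $[0,t]$, the integral in P~2 thus has norm at most
\[
\sqrt{\lam}\,\frac{1-\cos\theta}{\delta}+\sqrt{3}\left(\frac{\theta}{\nu}+\frac{2\delta}{\nu^{2}}\right)\leq\sqrt{\lam}\,\sigma,
\]
by the choice of $\theta$. Both scenarios are admissible and give the same data.

Finally, $R^{\pm}(t)^{\top}$ is a product of rotations by $\pm\theta$ and $\pm\gamma$ about orthogonal axes. Multiplying out the quaternions shows that their inner product is $\cos\theta\cos\gamma\in(0,\cos\theta)$. By \eqref{eq:id1}, $d(R^{+}(t),R^{-}(t))\geq2\theta$. Any estimate is at distance at least $\theta$ from one of the two attitudes, which proves \eqref{eq:rate}. \hfill$\blacksquare$

\end{document}
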